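# A note on the dominating inequality of a universal generator for integer-valued random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the inequality underlying the Barabesi-Pratelli generator for square-integrable integer-valued random variables. The proof is a single chain of relations, obtained by averaging a cosine and then a convex function. It needs no preliminary lemma and no computation of the dominating probability function. The best width for the flat part of the hat is also determined, and its effect is illustrated on the Binomial distribution.

**Keywords.** Rejection method · Characteristic function · Convex hat

**1. Introduction.** Many integer-valued random variables have a simple characteristic function and an awkward probability function. To generate them by rejection, one needs a dominating function which can be built from the characteristic function alone. General accounts of the rejection method are found in Devroye (1986) and Hörmann *et al.* (2004).

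For densities, Devroye (1981) used a hat with a flat centre and inverse-square tails, whose coefficients are integrals of the moduli of the characteristic function and of its second derivative. Barabesi and Pratelli (2012) obtained the discrete analogue by rounding a variate drawn from such a hat (see Barabesi and Pratelli, 2014, for the journal version, and 2015 for further generators). Their main theorem, Result 2 of the preprint, states that a multiple of the resulting probability function dominates the target. They prove a weighted inversion formula, deduce two bounds from it, evaluate the law of the rounded variate, and compare this law with the bounds in two cases. This is the simplest proof known to us, and all our comparisons refer to the preprint.

The purpose of this note is to reach the same theorem directly, by working with the hat before rounding. Both ingredients are known. The first is the classical estimate of a Fourier coefficient by a mean modulus, on which Devroye (1981) and Barabesi and Pratelli (2012) also rely. The second is that the mean of a convex function over an interval is at least its value at the midpoint. This is the Hermite-Hadamard inequality, and we borrow its use for discrete generation from Hörmann and Derflinger (1996). Both are verified within the proof. Since the original argument is already elementary, the gain lies in the removal of intermediate steps.

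Section 2 contains the theorem and its proof. Section 3, on which the proof does not depend, treats the width of the hat and a Binomial example. Section 4 concludes.

**2. The proposed proof.** Consider an integer-valued random variable (r.v.) $X$ such that $\mathrm{E}[X^2]<\infty$, and denote its probability function (p.f.) by $p_X$. Fix $m\in\mathbb{Z}$, put $Y=X-m$, and let $\phi(t)=\mathrm{E}[e^{itY}]$, so that $\phi''(t)=-\mathrm{E}[Y^2e^{itY}]$ by dominated convergence. The generator depends on the constants

$$c=\frac1\pi\int_0^\pi|\phi(t)|\,\mathrm{d}t\,,\qquad k=\frac1\pi\int_0^\pi|\phi''(t)|\,\mathrm{d}t\,,$$

where $c>0$ because $\phi$ is continuous and $\phi(0)=1$. For $\sigma>0$, the hat

$$h(v)=\begin{cases}c & \text{if } |v|\le\sigma\,,\\ k/v^2 & \text{if } |v|>\sigma\end{cases}$$

has area $A=2(\sigma c+k/\sigma)$. Let $V$ be a r.v. with density $h(v-m)/A$, and let $p_Z$ be the p.f. of $Z=\mathrm{Round}(V)$, the integer nearest to $V$.

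These are the r.v.'s $V$ and $Z$ of Barabesi and Pratelli (2012): in terms of their mixing weight $\alpha=2\sigma c/A$, the coefficients $c/A$ and $k/A$ are $\alpha/(2\sigma)$ and $(1-\alpha)\sigma/2$. Their theorem is the following statement with $\sigma=\mathrm{Round}(\sqrt{k/c})+1/2$.

**Result 1.** If $\sigma\in\{1/2,3/2,5/2,\dots\}$, then

$$p_X(x)\le A\,p_Z(x)\qquad\text{for every } x\in\mathbb{Z}\,.$$

**Proof.** Put $y=x-m$, and let $T$ be uniform on $[0,\pi]$ and independent of $Y$. The interval $(y-1/2,\,y+1/2)$ contains neither $\sigma$ nor $-\sigma$. Throughout this interval, $h$ is therefore the convex function $v^{-r}\,\mathrm{E}[|\phi^{(r)}(T)|]$, where $r=0$ if $|y|<\sigma$ and $r=2$ otherwise (with $0^0=1$). Hence

$$p_X(x)=\frac{\mathrm{E}[Y^r\cos(T(Y-y))]}{y^r}\le\frac{\mathrm{E}[|\phi^{(r)}(T)|]}{y^r}=h(y)\le\int_{y-1/2}^{y+1/2}h(v)\,\mathrm{d}v=A\,p_Z(x)\,.\tag{1}$$

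The first equality follows by conditioning on $Y$, since $\mathrm{E}[\cos(nT)]=0$ for each integer $n\ne0$. The first inequality follows by conditioning on $T$, since $\mathrm{E}[Y^r\cos(t(Y-y))]$ is the real part of $i^{-r}e^{-ity}\phi^{(r)}(t)$. Both conditionings are legitimate because $Y^r$ is integrable. The second inequality is the convexity relation $2h(y)\le h(y-u)+h(y+u)$ integrated over $0<u<1/2$. $\square$

The first half of (1) uses the same orthogonality as the original proof, in real form and directly on $[0,\pi]$. It replaces the inversion formula for a general weight, the symmetry argument which halves the range of integration, and the two specializations which are then merged into a minimum. The second half replaces the evaluation of $p_Z$ and the separate comparisons for the centre and the tails.

The proof also shows that the only role of the half-integer $\sigma$ is to keep the break points of $h$ out of the rounding intervals. This assumption cannot simply be dropped. If $X=m+1$ almost surely and $\sigma=1$, then $c=k=1$ and $A\,p_Z(m+1)=1/2+1/3<1$.

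By Result 1, the law of $X$ is obtained by drawing independent copies of $Z$ and of a uniform r.v. $U$ on $[0,1]$ until $UA\,p_Z(Z)\le p_X(Z)$, and returning $Z$. (The pseudocode of the preprint prints this test with the inequality reversed.) Indeed, each iteration returns $x$ with probability $p_X(x)/A$, and so the expected number of iterations is $A$. A closed form for $p_Z$ is needed only to code the test. The integral in (1) supplies it, being equal to $c$ for $|y|<\sigma$ and to $k/(y^2-1/4)$ otherwise, in agreement with the preprint.

**3. Application to the Binomial distribution.** Since every positive half-integer $\sigma$ is admissible, it is natural to take the one with the smallest area $A=A(\sigma)$.

**Result 2.** Over $\{1/2,3/2,5/2,\dots\}$, the area $A(\sigma)$ is minimized by

$$\sigma^*=\left\lfloor\sqrt{k/c+1/4}\right\rfloor+1/2\,.$$

**Proof.** For each integer $j\ge1$,

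$$A(j+1/2)-A(j-1/2)=2\left(c-\frac{k}{j^2-1/4}\right),$$

which is nonpositive exactly when $j^2\le k/c+1/4$. $\square$

As an example, let $X$ be Binomial with parameters $10$ and $1/2$, and take $m=5$. Then $\phi(t)=\cos^{10}(t/2)$ and $c=63/256$. The derivative $\phi'(t)=-5\cos^9(t/2)\sin(t/2)$ vanishes at $0$ and $\pi$. Between these points $\phi''$ changes sign once, at the point $t_0$ where $\sin^2(t_0/2)=1/10$. Thus

$$k=\frac2\pi\,|\phi'(t_0)|=\frac{3^9}{10^4\,\pi}\,,\qquad \frac kc\simeq2.546\,.$$

The original rule gives $\sigma=5/2$ and $A\simeq1.73$, the value in Table II of Barabesi and Pratelli (2012). Result 2 gives $\sigma^*=3/2$ and $A\simeq1.57$, from the same two integrals.

**4. Conclusions and future directions.** The Barabesi-Pratelli inequality follows from the chain (1), with its original hypothesis and constants. The second half of the chain applies to any integrable hat which dominates the p.f. at the integers and is convex on each rounding interval. Other tail shapes can therefore be validated without evaluating their rounded laws. It would be useful to know which of them give efficient generators for heavy-tailed distributions.

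**References**

Barabesi, L. and Pratelli, L. (2012) A note on a universal random variate generator for integer-valued random variables, arXiv:1211.0815.

Barabesi, L. and Pratelli, L. (2014) A note on a universal random variate generator for integer-valued random variables, *Statistics and Computing* **24**, 589-596.

Barabesi, L. and Pratelli, L. (2015) Universal methods for generating random variables with a given characteristic function, *Journal of Statistical Computation and Simulation* **85**, 1679-1691.

Devroye, L. (1981) The computer generation of random variables with a given characteristic function, *Computers and Mathematics with Applications* **7**, 547-552.

Devroye, L. (1986) *Non-uniform random variate generation*, Springer, New York.

Hörmann, W. and Derflinger, G. (1996) Rejection-inversion to generate variates from monotone discrete distributions, *ACM Transactions on Modeling and Computer Simulation* **6**, 169-184.

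Hörmann, W., Leydold, J. and Derflinger, G. (2004) *Automatic nonuniform random variate generation*, Springer, Berlin.
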